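\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Wh}{\hat W}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A Short Proof of the Recovery Bound for\\ Multi-label Learning with Missing Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a low-rank logistic model from sub-Gaussian features and a sparsely observed label matrix. The main technical theorem of Jain and Natarajan (2016) bounds the error of the trace-norm regularized estimator in this setting, and underlies their multi-label guarantees for metrics such as $F_1$. We give a short, elementary proof. One inequality, proved by induction on the number of observations, takes the place of the gradient bound, the cone condition, restricted strong convexity, peeling, symmetrization, contraction and concentration of suprema. The estimator, the sampling assumptions and the order of the regularization parameter are unchanged. The resulting bound is sharper: the logarithm is added to the rank instead of multiplying it, and the slow-rate term disappears. We also identify the cases in which the printed statements need correction.
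\end{abstract}

\section{Introduction}
In multi-label learning, each of $n$ instances has $d$ features and $L$ binary labels, and often only a small number $m$ of labels is revealed. \citet{jn} fit a trace-norm regularized logistic model to such data and threshold its scores. They state two main results. Their Theorem~1 adapts a reduction of \citet{kd} from the regret in a non-decomposable metric to the regret in a surrogate loss. Their Theorem~3 bounds the estimation error of the parameter matrix. The latter is the result they single out as their technical contribution, and it is the theorem we reprove.

The original argument follows \citet{lafond} and has two stages. First, the regularization parameter $\lambda$ is shown to dominate the spectral norm of the gradient at the true parameter, which confines the error to a cone. Second, restricted strong convexity on that cone is imported from Lemma~19 of \citet{lafond}. This stage rests on peeling, symmetrization, the contraction principle, a concentration inequality for suprema and the matrix Bernstein inequality. The first stage is also delicate, because the theorem takes $\lambda\asymp m^{-1/2}$ with no logarithmic factor. Under the stated sampling assumptions, this $\lambda$ need not dominate the gradient (Appendix~\ref{app:gradient}).

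Our proof needs neither stage. We bound the exponential moment of the whole excess-loss process by the \emph{expected} maximum of a Gaussian process with a negative quadratic term (Lemma~\ref{lem:compare}). For one observation this is a direct calculation, and the general case follows by induction. In the Gaussian process, the quadratic term pays for the frequently sampled entries, and the remaining entries form a matrix of small norm (Lemma~\ref{lem:gauss}). Convexity then gives the theorem. Besides classical inequalities, the proof uses only three textbook facts on nets and sub-Gaussian vectors, listed in Section~\ref{sec:setup}. The original proof uses versions of all three as well.

Theorem~\ref{thm:main} implies the printed bound with the printed probability, except when the true parameter is zero or $L$ is exponentially large in $n$. In both exceptional cases the printed statement is false, while Theorem~\ref{thm:main} still applies. For completeness we also include the reduction to non-decomposable metrics. We prove it for micro-averaging with a held-out threshold, and show that the broader version printed in \citet{jn} fails.

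\paragraph{Related Work.}
We know of no other proof of the recovery bound with this choice of $\lambda$. The closest analyses concern matrix completion without features. \citet{acl} treat Lipschitz losses by localization and peeling, with nearly uniform sampling and a logarithm in $\lambda$. \citet{lw} remove the logarithm from both $\lambda$ and the rate, as well as the slow-rate term, for the squared and Huber losses. They keep the two-stage scheme, use sharp matrix concentration inequalities, and impose further conditions on the sample size and on individual sampling probabilities.

Several of our ingredients have earlier sources. Complexities with a negative quadratic term were developed by \citet{lrs}. The nearest relative of Lemma~\ref{lem:compare} is the exponential moment bound of \citet{krv}, which is proved with an exponential Efron--Stein inequality. Our induction is in the tradition of \citet{maurey} and \citet{samson}, and its choice between two functions recalls the proof of the contraction principle \citep{lt}. Splitting entries by how often they are sampled is an idea of \citet{sss}. Lemma~\ref{lem:bvh} and its short proof are due to \citet{bvh}; \citet{klopp} applied their bounds to matrix completion. Shrinking the estimator towards the truth is a device used by \citet{vdg}, and the trace-norm decomposition is that of \citet{rfp}. What we add is the direct proof of Lemma~\ref{lem:compare} and the route through it to the theorem.

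\section{Problem Setup and Background}\label{sec:setup}
The rows $x_1,\dots,x_n$ of $X\in\R^{n\times d}$ are iid. The unknown matrix $W^*\in\R^{d\times L}$ has rank $r$. Independently of $X$, the indices $\Omega=(i_t,j_t)_{t\le m}$ are drawn iid from a distribution $\pi$ on $[n]\times[L]$. Given $X$ and $\Omega$, the labels $y_t\in\{0,1\}$ are independent, with
\[
\Pr(y_t=1\mid X,\Omega)=g\big((XW^*)_{i_tj_t}\big),\qquad g(z)=\frac{e^z}{1+e^z}.
\]
Thus $m=|\Omega|$ counts draws and each draw has its own label, as in the model of \citet{lafond} on which \citet{jn} build. We work under their two assumptions.

\begin{assumption}\label{as:x}
The features have covariance $\Sigma\succ0$ and sub-Gaussian norm at most $K$, that is, $\|\langle x_1,u\rangle\|_{L^q}\le K\sqrt q$ for all unit vectors $u$ and all $q\ge1$.
\end{assumption}

\begin{assumption}\label{as:pi}
For some $\mu,\nu\ge1$, every $\pi_{ij}$ is at least $1/(\mu nL)$, and every row sum and column sum of $\pi$ is at most $\nu/\min(n,L)$.
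\end{assumption}

\paragraph{Notation.}
The norms $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the spectral (or Euclidean), Frobenius, trace and entrywise maximum norms, and $\|Z\|_\pi^2=\sum_{ij}\pi_{ij}Z_{ij}^2$. We set $N=\min(n,L)$ and $p=\lceil\log(n+L)\rceil$. An unadorned $C$ is an absolute constant that may change from line to line.

\paragraph{Standard facts.} The numbers below refer to \citet{versh}.
\begin{enumerate}
\item[(F1)] \emph{Sums} (Lemma~5.9). For a unit vector $u$, $a\in\R^n$ and $q\ge1$,
\[
\Big\|\sum_i a_i\langle x_i-\E x_i,u\rangle\Big\|_{L^q}\le CK\sqrt q\,\|a\|_2 .
\]
\item[(F2)] \emph{Nets.} If a random matrix $M$ has at most $q$ rows and at most $q$ columns, then
\[
\big\|\,\|M\|_2\big\|_{L^q}\le 162\sup_{\|u\|_2=\|v\|_2=1}\|u^TMv\|_{L^q}.
\]
Indeed, each unit sphere has a $\frac14$-net of size at most $9^q$ (Lemma~5.2), and $\|M\|_2^q\le 2^q\sum|u^TMv|^q$, where the sum runs over the two nets.
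\item[(F3)] \emph{Smallest singular value.} Put $\tau=\sigma_{\min}(\Sigma)/4$. There are $C'\ge1$ and $c_1\in(0,1]$, depending only on $K$ and $\tau$, such that $n\ge C'd$ implies $\sigma_{\min}(X)^2\ge\tau n$ with probability at least $1-2e^{-c_1n}$. This is Theorem~5.39 for the isotropic rows $(\E x_1x_1^T)^{-1/2}x_i$, together with $\E x_1x_1^T\succeq\Sigma$.
\end{enumerate}

\section{Algorithm}
Let $\ell(z,y)=\log(1+e^z)-yz$ be the logistic loss. Given $\gamma,\lambda>0$, the estimator of \citet{jn} is any
\begin{equation}\label{eq:est}
\Wh\in\mathop{\mathrm{argmin}}_{\|XW\|_\infty\le\gamma}\ \Phi(W)+\lambda\|W\|_*,
\qquad
\Phi(W)=\frac1m\sum_{t=1}^m\ell\big((XW)_{i_tj_t},y_t\big).
\end{equation}
Labels are predicted by thresholding the scores $Z=X\Wh$. On $[-\gamma,\gamma]$, the second derivative of $\ell(\cdot,y)$ is at least
\begin{equation}\label{eq:kappa}
\kappa:=g'(\gamma)=\frac1{2+2\cosh\gamma}\le\frac1{4+\gamma^2}\le\frac1{4\gamma}.
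\end{equation}
We write $\sigma_\gamma=1/\kappa=(1+e^\gamma)^2e^{-\gamma}$.

\section{Analysis: Recovery and Regret Bounds}
We first state the recovery bound and the two lemmas behind it. We then turn to its consequence for non-decomposable metrics.

\subsection{Recovering the parameter matrix}
\begin{theorem}[Main Result]\label{thm:main}
Suppose that Assumptions~\ref{as:x} and~\ref{as:pi} hold, $L\ge d$ and $n\ge C'd$. Let $\lambda=2c/\sqrt m$ with $c\ge c_0$, where $c_0=CK\sqrt\nu$. With probability at least $1-2e^{-L}-3e^{-c_1n}$, the following holds: if $\|XW^*\|_\infty\le\gamma$, then every solution of \eqref{eq:est} satisfies
\begin{align}
\|X(\Wh-W^*)\|_\pi^2&\le C_1\sigma_\gamma^2\,\frac{L\,(\mu r+\log(n+L))}{m},\label{eq:pred}\\
\frac{\|\Wh-W^*\|_F^2}{dL}&\le\frac{C_1\mu\sigma_\gamma^2}{d}\cdot\frac{L\,(\mu r+\log(n+L))}{m}.\label{eq:frob}
\end{align}
The constant $C_1$ depends only on $c$ and $\tau$.
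\end{theorem}

\begin{remark}[Comparing the bounds]
Theorem~3 of \citet{jn} asserts, for $m\ge L+d$ and with probability at least $1-3/(n+L)-2/(d+L)$, that
\begin{equation}\label{eq:jn}
\frac{\|\Wh-W^*\|_F^2}{dL}\le\frac{C_2\mu^2}{d}\max\bigg(\frac{Lr\log(n+L)}{m}(\sigma_\gamma^2+1),\ \frac{\gamma^2}{\mu}\sqrt{\frac{\log(n+L)}{m}}\bigg).
\end{equation}
For $r\ge1$, \eqref{eq:frob} gives \eqref{eq:jn} with the first term of the maximum alone, and for every $m$. For $r=0$, \eqref{eq:jn} is false (Appendix~\ref{app:gradient}). Feasibility of $W^*$ is implicit in their Theorem~3 and explicit in their Theorem~7, from which it is derived. The constants in their proof also depend on $K$, $\Sigma$ and $\nu$.
\end{remark}

\begin{remark}[Comparing the probabilities]
We always have $2e^{-L}\le2/(d+L)$, and $3e^{-c_1n}\le3/(n+L)$ unless $n+L>e^{c_1n}$. For exponentially large $L$ the printed probability is false (Appendix~\ref{app:prob}). It omits the failure probability $2e^{-d}$ of the singular value bound used in the original proof. Our term $3e^{-c_1n}$ is smaller than that omitted term once $C'\ge2/c_1$.
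\end{remark}

\paragraph{Proof Outline for Theorem~\ref{thm:main}.}
Let $\zeta_1,\dots,\zeta_m$ be standard Gaussians, independent of each other and of everything else, and put
\[
V(z,\zeta)=16\,\zeta z-\tfrac1{16}z^2 .
\]
After rescaling, the excess loss on one observation is at least $\frac12f^2-\xi f$, where $f$ is the error in the score and $\xi$ is the label noise. The first lemma controls how far the sum of these terms can fall below half of its mean. We write $\PP h$ for the mean of $h$ under $\PP$.

\begin{lemma}\label{lem:compare}
Let $s_1,\dots,s_m$ be iid with law $\PP$ on a finite set $\mathcal S$, and let $\xi:\mathcal S\to[-1,1]$. Let $\mathcal F$ be a nonempty compact set of functions $f:\mathcal S\to[-\frac12,\frac12]$ with $\PP(\xi f)=0$, and put $U_f=\xi f-\frac12f^2+\frac14\PP f^2$. Then
\[
32\log\E\exp\Big(\frac1{32}\max_{f\in\mathcal F}\sum_{t=1}^mU_f(s_t)\Big)\le\E\max_{f\in\mathcal F}\sum_{t=1}^mV(f(s_t),\zeta_t).
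\]
\end{lemma}

The second lemma bounds the right-hand side over a trace-norm ball.

\begin{lemma}\label{lem:gauss}
Suppose that Assumptions~\ref{as:x} and~\ref{as:pi} hold and $d\le N$. With probability at least $1-e^{-N}$ over $X$, for all $\rho>0$,
\[
\E\Big[\max_{\|A\|_*\le\rho}\sum_{t=1}^mV\big((XA)_{i_tj_t},\zeta_t\big)\ \Big|\ X\Big]\le c_0\rho\sqrt m+1024\,Lp .
\]
\end{lemma}

We apply both lemmas to a single ball around $W^*$. On its boundary the objective in \eqref{eq:est} exceeds its value at $W^*$, so by convexity $\Wh$ lies inside. The same inequality then bounds the error. The complete proofs are in Appendices~\ref{app:main}--\ref{app:gauss}.

\subsection{From recovery to $\Psi$-regret}
Let $(\omega,y)$ be a test example, such as an index $\omega\sim\pi$ with a new label, and let $\eta(\omega)=\Pr(y=1\mid\omega)$. A micro-averaged linear-fractional metric of a classifier $\hat y=\hat y(\omega)$ has the form
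\[
\Psi(\hat y)=\frac{\E\,\alpha(\hat y,y)}{\E\,\beta(\hat y,y)},\qquad\alpha,\beta:\{0,1\}^2\to\R,
\]
where the denominator is at least some $\beta_0>0$ for every classifier. Put $\Psi^*=\sup\Psi$ and $\chi=\Psi^*\beta-\alpha$. As in the proof of Lemma~2 of \citet{jn}, we assume that the error costs $w_0=\chi(1,0)-\chi(0,0)$ and $w_1=\chi(0,1)-\chi(1,1)$ are nonnegative.

The regret $\Reg(Z)$ of a score $Z$ in a surrogate loss is its expected loss minus the least possible expected loss. For a $\lambda_0$-strongly proper loss with strictly increasing link $\psi$, the definition gives $\Reg(Z)\ge\frac{\lambda_0}2\E(\psi^{-1}(Z)-\eta)^2$.

\begin{proposition}[after \citealp{kd}]\label{prop:psi}
Fix $Z$, and let $\hat\theta$ maximize the empirical value of $\Psi(\ind{Z\ge\theta})$ on $k$ independent test examples. For every $\lambda_0$-strongly proper loss, with probability at least $1-\delta$,
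\[
\Psi^*-\Psi(\ind{Z\ge\hat\theta})\le C_\Psi\bigg(\sqrt{\frac2{\lambda_0}\Reg(Z)}+\sqrt{\frac{\log(4/\delta)}k}\bigg),
\]
where $C_\Psi$ depends only on $\alpha$, $\beta$ and $\beta_0$.
\end{proposition}

The logistic loss is $4$-strongly proper. For $\omega\sim\pi$ it satisfies $\Reg(X\Wh)\le\frac18\|X(\Wh-W^*)\|_\pi^2$, because $g'\le\frac14$. By \eqref{eq:pred}, the first term above is therefore of order $\sigma_\gamma\sqrt{L(\mu r+\log(n+L))/m}$.

\begin{remark}[Scope of the reduction]
Theorem~1 of \citet{jn} claims more: it tunes $\hat\theta$ on the labels used to fit $Z$, and it allows macro-averaging with one shared threshold. Appendix~\ref{app:thr} gives a counterexample to each extension. Instance-averaged metrics are covered when all instances have the same expected confusion probabilities, since they then coincide with micro-averaged ones.
\end{remark}

\section{Conclusions}
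The recovery bound follows from a one-observation inequality, a Gaussian norm estimate and convexity. The regularizer never has to dominate the gradient, since the curvature of the loss absorbs the noise on frequently sampled entries. Those entries are the only source of the additive logarithm in Theorem~\ref{thm:main}. We leave open whether it can be removed under Assumption~\ref{as:pi} alone.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The conclusions of (F3) and Lemma~\ref{lem:gauss} hold outside an event of probability at most $2e^{-c_1n}+e^{-N}\le3e^{-c_1n}+e^{-L}$. Fix an $X$ for which both hold and $\|XW^*\|_\infty\le\gamma$. By Assumption~\ref{as:pi}, every $\Delta\in\R^{d\times L}$ satisfies
\begin{equation}\label{eq:curv}
\|X\Delta\|_\pi^2\ge\frac{\|X\Delta\|_F^2}{\mu nL}\ge\frac{\tau}{\mu L}\|\Delta\|_F^2 .
\end{equation}
Define
\[
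\varepsilon=\frac L{\kappa m}\Big(\frac{72c^2\mu r}\tau+1056\,p\Big),\qquad
\rho=\frac{4\varepsilon}\lambda,\qquad
\mathcal D=\{\Delta:\|\Delta\|_*\le\rho,\ \|X(W^*+\Delta)\|_\infty\le\gamma\}.
\]

\paragraph{The loss.}
Let $\PP$ be the law of one observation $s=(i,j,y)$. Put $\xi(s)=y-g((XW^*)_{ij})$ and, for $\Delta\in\mathcal D$, put $f_\Delta(s)=\kappa(X\Delta)_{ij}$. Then $\PP(\xi f_\Delta)=0$, and $|f_\Delta|\le2\gamma\kappa\le\frac12$ by \eqref{eq:kappa}. Taylor's theorem gives
\[
\kappa m\big(\Phi(W^*+\Delta)-\Phi(W^*)\big)\ge\sum_t\big(\tfrac12f_\Delta^2-\xi f_\Delta\big)(s_t)=\frac{m\kappa^2}4\|X\Delta\|_\pi^2-\sum_tU_{f_\Delta}(s_t).
\]
Apply Lemma~\ref{lem:compare}, Lemma~\ref{lem:gauss} with radius $\kappa\rho$, and Markov's inequality. With probability at least $1-e^{-L}$, the last sum is at most $c_0\kappa\rho\sqrt m+1024Lp+32L$ for all $\Delta\in\mathcal D$. Since $c_0/\sqrt m\le\lambda/2$ and $\lambda\rho/2=2\varepsilon$, on this event
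\begin{equation}\label{eq:loss}
\Phi(W^*+\Delta)-\Phi(W^*)\ge\frac\kappa4\|X\Delta\|_\pi^2-2\varepsilon-\frac{1056\,Lp}{\kappa m}\qquad\text{for all }\Delta\in\mathcal D .
\end{equation}

\paragraph{The penalty.}
Let $\Pi_1$ and $\Pi_2$ project onto the column and row spaces of $W^*$. Put $\Delta_2=(I-\Pi_1)\Delta(I-\Pi_2)$ and $\Delta_1=\Delta-\Delta_2$. Then $\|W^*+\Delta_2\|_*=\|W^*\|_*+\|\Delta_2\|_*$, while $\Delta_1$ has rank at most $2r$ and $\|\Delta_1\|_F\le\|\Delta\|_F$. Hence
\begin{equation}\label{eq:pen}
\|W^*+\Delta\|_*-\|W^*\|_*\ge\|\Delta\|_*-2\|\Delta_1\|_*\ge\|\Delta\|_*-3\sqrt r\,\|\Delta\|_F .
\end{equation}
By \eqref{eq:curv} and the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:amgm}
3\lambda\sqrt r\,\|\Delta\|_F\le\frac\kappa8\|X\Delta\|_\pi^2+\frac{72c^2\mu rL}{\kappa\tau m}.
\end{equation}

\paragraph{Conclusion.}
Take $\Delta=a(\Wh-W^*)$, where $a\in(0,1]$ is as large as possible subject to $\|\Delta\|_*\le\rho$. By convexity, $\Delta\in\mathcal D$ and the objective at $W^*+\Delta$ is at most its value at $W^*$. So \eqref{eq:loss}--\eqref{eq:amgm} give
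\[
\frac\kappa8\|X\Delta\|_\pi^2+\lambda\|\Delta\|_*\le3\varepsilon<\lambda\rho .
\]
Thus $\|\Delta\|_*<\rho$, which forces $a=1$. We obtain $\|X(\Wh-W^*)\|_\pi^2\le24\varepsilon/\kappa$. This proves \eqref{eq:pred}, and \eqref{eq:frob} follows from \eqref{eq:curv}. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}
Write $\Lambda(Y)=32\log\E e^{Y/32}$. We show that for every continuous $b:\mathcal F\to\R$,
\begin{equation}\label{eq:ind}
\Lambda\Big(\max_f\Big[b(f)+\sum_{t\le m}U_f(s_t)\Big]\Big)\le\E\max_f\Big[b(f)+\sum_{t\le m}V(f(s_t),\zeta_t)\Big].
\end{equation}
The lemma is the case $b=0$.

\paragraph{One observation.}
Let $f_0$ maximize $\tilde b(f)=b(f)-\frac14\PP f^2$, and put $v=\PP f_0^2$. After adding a constant to $b$, we may assume that $\tilde b\le0=\tilde b(f_0)$, so that $b(f_0)=v/4$. Define
\[
T(s)=\max_f\big[\tilde b(f)+3|f(s)-f_0(s)|\big].
\]
We show that $2\PP T+v/16$ lies between the two sides of \eqref{eq:ind}.

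\emph{The left side.} Let $h_f=\xi f-\frac12f^2+\frac12\PP f^2$, which is $\xi f-\frac12f^2$ minus its mean, and let $h_0=h_{f_0}$. Then $|h_f|\le1$ and $\PP h_0^2\le(\frac54)^2v\le2v$. The left side is $\Lambda(M(s_1))$, where $M=\max_f[\tilde b(f)+h_f]$ satisfies $h_0\le M\le1$. The exponential is $2$-Lipschitz on $(-\infty,\frac1{32}]$, so
\[
e^{M/32}\le e^{h_0/32}+\frac{M-h_0}{16}\le1+\frac{h_0}{32}+\frac{h_0^2}{32^2}+\frac{M-h_0}{16}.
\]
Taking means and using $\log x\le x-1$ gives $\Lambda(M(s_1))\le v/16+2\PP(M-h_0)$. The map $z\mapsto\xi z-\frac12z^2$ is $\frac32$-Lipschitz on $[-\frac12,\frac12]$. Hence, for every $f$,
\[
\tilde b(f)+h_f-h_0\le\tilde b(f)+\tfrac32|f-f_0|+\tfrac32\PP|f-f_0|\le\tfrac12(T+\PP T).
\]
It follows that $\PP(M-h_0)\le\PP T$, as required.

\emph{The right side.} Fix $s$, let $f$ attain $T(s)$, and put $\delta=f(s)-f_0(s)$. Bound the maximum from below by choosing $f$ when $\zeta_1$ has the sign of $\delta$, and $f_0$ otherwise; count $\delta=0$ as positive. Since $\E(\zeta_1\delta)_+=|\delta|/\sqrt{2\pi}$, the mean of the maximum over $\zeta_1$ is at least
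\[
\frac{b(f)+b(f_0)}2+\frac{16|\delta|}{\sqrt{2\pi}}-\frac{f(s)^2+f_0(s)^2}{32}.
\]
Now $b(f)\ge\tilde b(f)\ge4\tilde b(f)$, $f(s)^2\le f_0(s)^2+|\delta|$, and $16/\sqrt{2\pi}\ge6+\frac1{32}$. So the last display is at least
\[
2\tilde b(f)+6|\delta|+\frac v8-\frac{f_0(s)^2}{16}=2T(s)+\frac v8-\frac{f_0(s)^2}{16}.
\]
Its mean over $s$ is $2\PP T+v/16$. This proves \eqref{eq:ind} for $m=1$.

\paragraph{Induction.}
Put $b'(f)=b(f)+\sum_{t<m}U_f(s_t)$. Let $\Lambda'$ denote $\Lambda$ taken over $s_1,\dots,s_{m-1}$ only, and let $\E_m$ be the mean over $(s_m,\zeta_m)$. The functional $\Lambda'$ is monotone, and it is convex by H\"older's inequality. The case of one observation, applied to $b'$, and then Jensen's inequality bound the left side of \eqref{eq:ind} by
\[
\Lambda'\Big(\E_m\max_f\big[b'(f)+V(f(s_m),\zeta_m)\big]\Big)\le\E_m\,\Lambda'\Big(\max_f\big[b'(f)+V(f(s_m),\zeta_m)\big]\Big).
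\]
For fixed $(s_m,\zeta_m)$, apply the case of $m-1$ observations with $b(f)+V(f(s_m),\zeta_m)$ in place of $b(f)$. This gives \eqref{eq:ind}. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We need one estimate for Gaussian matrices, whose proof we include.

\begin{lemma}[\citealp{bvh}]\label{lem:bvh}
Let $B\in\R^{n\times L}$ have independent centered Gaussian entries. Suppose that their variances $v_{ij}$ are at most $D/p$ and have row and column sums at most $D$. Then $\E\|B\|_2\le C\sqrt D$.
\end{lemma}

\begin{proof}
Rescale so that $D=p$, and hence $v_{ij}\le1$. Expand $\E\operatorname{tr}(BB^T)^p$ over closed walks $i_1j_1i_2\cdots i_pj_pi_1$. Group the walks by shape, that is, by the pattern of equalities among the $i$'s and among the $j$'s. Consider a shape with $k$ distinct vertices and edge multiplicities $k_e$, and put $w=\prod_e\E\zeta_1^{k_e}\ge0$. If $w\neq0$, then every $k_e\ge2$. So a walk of this shape contributes at most $w\prod_{e\in\mathcal T}v_e$, where $\mathcal T$ is a fixed spanning tree of the shape. Summing over the vertex labels, from the leaves to the root $i_1$, shows that the shape contributes at most $wnp^{k-1}$.

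For a $2p\times2p$ standard Gaussian matrix $G$, the same shape contributes at least $wp^k$ to $\E\operatorname{tr}(GG^T)^p$. Indeed, it has at most $p$ vertices on each side, so each vertex in turn has at least $p$ unused labels. By (F2) with $q=2p$,
\[
\E\|B\|_2^{2p}\le\frac np\,\E\operatorname{tr}(GG^T)^p\le2n\,\E\|G\|_2^{2p}\le2e^p(C\sqrt p)^{2p}.\qedhere
\]
\end{proof}

\paragraph{Heavy entries.}
Let $m_{ij}$ be the number of draws of $(i,j)$, and let $H_{ij}$ be the sum of the corresponding $\zeta_t$. Given $\Omega$, the $H_{ij}$ are independent centered Gaussians with variances $m_{ij}$. Call $(i,j)$ \emph{heavy} if $m_{ij}>m/(Lp)$. There are at most $Lp$ heavy entries. Let $B$ be $H$ with its heavy entries set to zero; it is independent of $X$. On a heavy entry we use $16H_{ij}z-m_{ij}z^2/16\le1024H_{ij}^2/m_{ij}$, and elsewhere we drop the quadratic term. For $\|A\|_*\le\rho$, this gives
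\[
\sum_tV\big((XA)_{i_tj_t},\zeta_t\big)\le1024\sum_{\text{heavy}}\frac{H_{ij}^2}{m_{ij}}+16\rho\,\|X^TB\|_2 .
\]
The first term has mean at most $1024Lp$. It remains to show that $R(X):=\E[\|X^TB\|_2\mid X]$ is at most $CK\sqrt{\nu m}$ with probability at least $1-e^{-N}$.

\paragraph{Light entries.}
If $m<Lp$, then $B=0$. So assume that $p\le m/L$. Let $D$ be the largest number of draws in any row or column, and note that $D\ge m/L$. Each of these $n+L$ counts is binomial with mean at most $\nu m/N$. Therefore
\[
\E D\le\log\E e^D\le\log(n+L)+(e-1)\nu m/N\le3\nu m/N .
\]
Given $\Omega$, the matrix $B$ satisfies the hypotheses of Lemma~\ref{lem:bvh}. Hence $\E\|B\|_2\le C\sqrt{\nu m/N}$.

\paragraph{Features.}
Write $X=X_0+\mathbf 1\bar x^T$, where $\bar x=\E x_1$ has norm at most $K$. Fix $B$, and choose $O\in\R^{L\times N}$ with orthonormal columns whose span contains the rows of $B$. The $d\times N$ matrix $X_0^TBO$ has the same norm as $X_0^TB$. By (F1) and (F2) with $q=N$, this norm is at most $CK\sqrt N\|B\|_2$ in $L^N$. Also $\E\|B^T\mathbf 1\|_2^2\le m$. Minkowski's inequality now gives
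\[
\|R(X)\|_{L^N}\le CK\sqrt N\,\E\|B\|_2+K\,\E\|B^T\mathbf 1\|_2\le CK\sqrt{\nu m}.
\]
By Markov's inequality, $R(X)$ exceeds $e$ times this bound with probability at most $e^{-N}$. \qed

\subsection{Proof of Proposition~\ref{prop:psi}}
Let $w=w_0+w_1$. We have $\Psi^*-\Psi(\hat y)=\E\chi(\hat y,y)/\E\beta(\hat y,y)$. The numerator has infimum zero over all classifiers, and it equals a constant plus $\E[\hat y\,(w_0-w\eta)]$. If $w=0$, every classifier is optimal. Otherwise put $u=w_0/w$. Then
\[
\E\chi(\hat y,y)=w\,\E\big[\,|\eta-u|\cdot|\hat y-\ind{\eta\ge u}|\,\big].
\]
For $\hat y=\ind{Z\ge\psi(u)}$, the integrand is at most $|\psi^{-1}(Z)-\eta|$. By the Cauchy--Schwarz inequality, this threshold has $\Psi$-regret at most $(w/\beta_0)\sqrt{2\Reg(Z)/\lambda_0}$.

The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} states that an empirical distribution function on $k$ points is uniformly within $\epsilon$ of the true one with probability at least $1-2e^{-2k\epsilon^2}$. For each label value, apply it to the variable that equals $Z$ when $y$ takes that value and $-\infty$ otherwise. Take $\epsilon=\sqrt{\log(4/\delta)/(2k)}$. With probability at least $1-\delta$, the empirical numerator and denominator of $\Psi$ are then within $O(\epsilon)$ of their means for all thresholds. If these errors are at most $\beta_0/2$, the ratios also differ by $O(\epsilon)$, so $\hat\theta$ is optimal among thresholds up to $O(\epsilon)$. Otherwise the claim holds because $\Psi$ is bounded. \qed

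\section{Limits of the Printed Statements}
This appendix justifies the differences between our statements and those of \citet{jn}. Nothing in it is used in the proofs above.

\subsection{The gradient bound and rank zero}\label{app:gradient}
Let $n=L=kd$ for a fixed integer $k\ge C'$, let $x_i$ be uniform on $\{\pm1\}^d$, and let $W^*=0$. Let $\pi$ be the average of the uniform distribution on all entries and the uniform distribution on the diagonal. Assumption~\ref{as:pi} holds with $\mu=2$ and $\nu=1$. The gradient at $W^*$ is $\Gamma=\frac1m\sum_t(\frac12-y_t)x_{i_t}e_{j_t}^T$.

Given $X$, the $L$ variables $\sqrt{m/d}\;x_j^T\Gamma e_j$ are centered and uncorrelated, with variances at least $\pi_{jj}d/4\ge1/(8k)$. As $m\to\infty$, they converge jointly to independent Gaussians. Each is a lower bound for $\sqrt m\|\Gamma\|_2$. So for any fixed $c$, taking first $d$ and then $m$ large gives $\|\Gamma\|_2>3c/\sqrt m$ with probability at least $\frac12$. Thus Lemma~1 of \citet{jn} fails under Assumption~\ref{as:pi}.

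Now take $\gamma=c/\sqrt{dm}$. On the feasible set, $\|\nabla\Phi(W)-\Gamma\|_2\le\gamma\sqrt d/4$. On the event above, therefore, $\|\nabla\Phi(W)\|_2>\lambda$ throughout that set, and no interior point is a minimizer. So $\|X\Wh\|_\infty=\gamma$, which gives $\|\Wh\|_F^2\ge\gamma^2/d$. For large $m$ this contradicts \eqref{eq:jn} with $r=0$.

\subsection{Exponentially many labels}\label{app:prob}
Let $d=1$, let $x_i$ be uniform on $\{-1,0,1\}$, let $\pi$ be uniform, and let every entry of $W^*$ equal $\gamma$. With probability $3^{-n}$ we have $X=0$, and then $\Wh=0$. In that case the left side of \eqref{eq:jn} is $\gamma^2$, while the right side tends to zero as $m\to\infty$. For $L\ge5\cdot3^n$, this event is more likely than the printed failure probability allows.

\subsection{Choosing the threshold}\label{app:thr}
\emph{Reusing the training labels.} Take $d=1$, $x_i=1$, $W^*=0$, uniform $\pi$ and $\lambda=1/(4\sqrt m)$. Fix $m$ and let $L\to\infty$. With probability tending to $1-2^{-m}$, the sampled columns are distinct and some observed label is positive. Then $\Wh$ vanishes on the unsampled columns. By strict convexity and symmetry, it equals $(2y_t-1)z$ on column $j_t$ for a common $z$, and $z>0$ because $\lambda\sqrt m<\frac12$. The threshold $z$ has empirical $F_1$ equal to $1$, so the algorithm may return it. Its true micro-averaged $F_1$ tends to $0$, as does $\Reg(Z)$, whereas $\Psi^*=2/3$. No dimension-free remainder of order $m^{-1/2}$ can cover this gap.

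\emph{Macro-averaging.} Let $x$ be uniform on $\{e_1,e_2\}\subset\R^2$ and let $L=2$. The first label has probability $0.1$ at both points. The second has probability $0.8$ at $e_1$ and $0.2$ at $e_2$. The best $F_1$ values for the two labels are $2/11$ and $4/5$. For scores close to the true logits, a shared threshold either never predicts the first label, with $F_1=0$, or always predicts the second, with $F_1=2/3$. The macro-averaged regret therefore stays at least $1/15$ while $\Reg(Z)\to0$.

\end{document}
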